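\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\bm{\zeta}}

\allowdisplaybreaks
\journal{}

\begin{document}

\begin{frontmatter}

\title{The Sample Complexity of Approximate Nash Equilibria in Quasi-Strongly Monotone Stochastic Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many stochastic gradients are needed to find a strategy profile of an aggregative game at which no player gains much by deviating. Each cost is convex in the player's own strategy. The pseudo-gradient is $L$-Lipschitz and $\mu$-quasi-strongly monotone, that is, strongly monotone only towards the equilibrium, and its samples have variance at most $\nu^2$. For such games, Wang, Yi and Chen showed that distributed operator extrapolation has the optimal rate $\mathcal{O}(1/k)$ in mean-squared distance.

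Let $\kappa=L/\mu\ge36$. For every large $k$ we construct a family of two-player games, of dimension polynomial in $\kappa$, on which any algorithm with $k$ rounds of samples has worst-case expected deviation gain $\Omega(\kappa\nu^2/(\mu k))$. An extragradient method with exact aggregates, which also samples at unilateral deviations, attains this bound up to a factor $\log\kappa$. The bound is tight up to a constant when the costs are $\mu$-strongly convex in the players' own strategies. Strongly monotone games admit the gain $\mathcal{O}(\nu^2\log\kappa/(\mu k))$, so the two monotonicity conditions are separated by almost a factor $\kappa$, although they give the same rate in distance. Finally, the last iterate of distributed operator extrapolation, with its prescribed parameters, can have gain $\Omega(\kappa^2\nu^2/(\mu k))$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

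In an aggregative game, a player's cost depends on the other players only through the sum of all strategies. Cournot competition and congestion control are standard examples. When the costs are expectations, the players must find a Nash equilibrium (NE) from sampled gradients, and the number of samples becomes a basic measure of efficiency.

Distributed algorithms for these games usually combine a gradient step with a consensus estimate of the aggregate \cite{KNS,LS}. Wang, Yi and Chen \cite{WYC} combined such an estimate with the operator extrapolation method of Kotsalis, Lan and Li \cite{KLL}. With one sample and one communication per iteration, they obtained $\E\|\bx_k-\bx^*\|^2=\mathcal{O}(1/k)$, which is the optimal order. Their proof does not need the pseudo-gradient $\phi$ to be monotone. In the Euclidean case it uses only
\begin{equation}\label{qsm}
\langle\phi(\bx),\bx-\bx^*\rangle\ge\mu\|\bx-\bx^*\|^2\quad\text{for all feasible }\bx .
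\end{equation}
This condition and close variants are called generalized, restricted or quasi-strong monotonicity, and they are widely used \cite{KLL,Loizou,TN,Zhu}. In terms of distance, passing from strong monotonicity to \eqref{qsm} costs nothing, since the stochastic error is of order $\nu^2/(\mu^2k)$ in both cases \cite{KLL}.

In \cite{WYC}, an $\epsilon$-NE is a point at mean-squared distance at most $\epsilon$ from $\bx^*$. The usual game-theoretic definition asks instead that no player can save more than $\epsilon$ by deviating. We call the largest such saving the \emph{Nash gap}. The two criteria behave differently in ill-conditioned games, because an error in the rivals' strategies can move a best response $\kappa=L/\mu$ times as far. We therefore ask whether the method of \cite{WYC} is also optimal for the Nash gap, and whether \eqref{qsm} is still as good as strong monotonicity.

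The closest earlier results concern residuals of variational inequalities. For strongly monotone problems, Chen and Luo \cite{CL} reach residual $\epsilon$ at a stochastic cost of $\mathcal{O}(\nu^2\epsilon^{-2}\log^3\kappa)$ samples, and Alacaoglu \cite{Ala} obtains the same order for the gradient mapping under constraints. Both results rely on monotonicity. Residual bounds without monotonicity are given in \cite{KLL}, and Anagnostides et al.\ \cite{AFSZ} give an ellipsoid method for the deterministic case of \eqref{qsm} with $\mu=0$. Recent lower bounds treat the distance in strongly monotone problems \cite{NDDG} and stationarity in nonconvex--strongly-concave minimax problems \cite{ZWY,Zhou}. We know of no earlier lower bound showing that the stochastic term of the Nash gap must grow polynomially in $\kappa$ for convex games satisfying \eqref{qsm}.

\begin{table}[htp]
\centering
\begin{tabular}{|l|l|l|l|l|}
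\hline
Result & Algorithm & Monotonicity & Own cost & Nash gap\\
\hline
Proposition \ref{prp2} & last iterate of \cite{WYC} & strong & strongly convex & $\Omega(\kappa^2)$\\
\hline
Theorem \ref{thm1} & every algorithm & quasi-strong & strongly convex & $\Omega(\kappa)$\\
\hline
Theorem \ref{thm2}(a) & Algorithm \ref{alg1} & quasi-strong & convex & $\mathcal{O}(\kappa\log\kappa)$\\
\hline
Theorem \ref{thm2}(b) & extragradient & quasi-strong & strongly convex & $\mathcal{O}(\kappa)$\\
\hline
Theorem \ref{thm2}(c) & averaged extragradient & strong & strongly convex & $\mathcal{O}(\log\kappa)$\\
\hline
\end{tabular}
\caption{Worst-case expected Nash gap after $k$ rounds of samples, in units of $\nu^2/(\mu k)$, for large $k$. Strong convexity has modulus $\mu$. Theorem \ref{thm1} uses strategies of dimension polynomial in $\kappa$.}\label{tab1}
\end{table}

The answer to both questions is negative, as Table \ref{tab1} shows. Our main result is the lower bound $\Omega(\kappa\nu^2/(\mu k))$. It holds for all randomized algorithms, even centralized ones, and hence on every network. Our second result matches it up to a factor $\log\kappa$ under the Euclidean assumptions of \cite{WYC} alone. Thus the worst-case Nash gap of the method in \cite{WYC}, which is at least of order $\kappa^2\nu^2/(\mu k)$, can be reduced to a nearly linear dependence on $\kappa$ and no further. The last two rows of the table follow from standard extragradient estimates, and we prove them to make the comparison complete.

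The lower bound uses two known devices. One is an oracle that shows informative terms only with small probability, from Arjevani et al.\ \cite{Arj}. The other is hiding random directions in high dimension, as in \cite{WS,CDHS}. The new ingredient is the game itself. Both players have strongly convex costs and \eqref{qsm} holds, yet one wrong coordinate out of $\Theta(\kappa)$ already forces a large Nash gap. The algorithm builds on the stochastic extragradient method \cite{Kor,JNT} and on the idea that the operator value at an auxiliary point separates the iterate from the solution \cite{SS,AFSZ}. Our auxiliary point is a unilateral deviation produced by a stochastic gradient run of random length.

Section \ref{sec:form} describes the games and the sampling model. Section \ref{sec:main} gives the algorithm and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:ex} analyzes the method of \cite{WYC} on an example, and Section \ref{sec:con} concludes.

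{\bf Notations:} All norms are Euclidean, $\Pi_X$ is the projection onto $X$, and $a_+=\max\{a,0\}$. The profile obtained from $\bx$ by replacing $x_i$ with $y$ is $(y,\bx_{-i})$. The letters $c$ and $C$ denote positive absolute constants.

\section{Problem Formulation}\label{sec:form}

We use the model of \cite{WYC} with the Euclidean regularizer and change the measure of accuracy.

\subsection{Problem Statement}

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\R^m$. Put $X=\prod_iX_i$, $\sigma(\bx)=\sum_jx_j$ and $\sigma(\bx_{-i})=\sum_{j\ne i}x_j$. The cost of player $i$ is $f_i(x_i,\sigma(\bx))$, where $f_i(x_i,\sigma)=\E[\psi_i(x_i,\sigma;\xi_i)]$. Its \emph{own cost} at the profile $\bx$ is the function
\[
U_i(y;\bx)\triangleq f_i\big(y,\,y+\sigma(\bx_{-i})\big),\qquad y\in X_i .
\]
The Nash gap is
\[
\Gap(\bx)\triangleq\max_i\Big(U_i(x_i;\bx)-\min_{y\in X_i}U_i(y;\bx)\Big),
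\]
and $\bx$ is an NE exactly when $\Gap(\bx)=0$. With $\nabla_1,\nabla_2$ denoting the gradients in the first two arguments, define
\[
F_i=(\nabla_1+\nabla_2)f_i,\qquad q_i=(\nabla_1+\nabla_2)\psi_i,\qquad
\phi(\bx)=\big(F_i(x_i,\sigma(\bx))\big)_{i=1}^N .
\]
Thus $\nabla_yU_i(y;\bx)=\phi_i(y,\bx_{-i})$.

In one \emph{round}, an algorithm chooses a query $(x_i,z_i)\in X_i\times\R^m$ for each player and observes all the samples $q_i(x_i,z_i;\xi_i)$. The vector $(\xi_1,\dots,\xi_N)$ is drawn afresh in each round. The queries may depend on all earlier observations and on internal randomness. The algorithm knows the strategy sets and the constants below. It has \emph{budget $k$} if, on every game considered, it outputs a point of $X$ after at most $k$ rounds in expectation. For instance, $k$ iterations of the method in \cite{WYC} form an algorithm with budget $k$.

\subsection{Assumptions}

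\begin{assumption}\label{as1}
Each $X_i$ is compact and convex, and $X$ has diameter at most $D$. Each $f_i$ is continuously differentiable on $X_i\times\R^m$, and $U_i(\cdot\,;\bx)$ is convex for every $\bx\in X$.
\end{assumption}

\begin{assumption}\label{as2}
The map $\phi$ is $L$-Lipschitz on $X$, and each $F_i(x_i,\cdot)$ is Lipschitz, uniformly in $x_i\in X_i$.
\end{assumption}

\begin{assumption}\label{as3}
Each $\psi_i$ is differentiable in $(x_i,\sigma)$. At every query, $q_i$ has mean $F_i$ and $\E\|q_i-F_i\|^2\le\nu_i^2$, where $\sum_i\nu_i^2\le\nu^2$.
\end{assumption}

\begin{assumption}\label{as4}
There are an NE $\bx^*$ and a constant $\mu>0$ such that \eqref{qsm} holds on $X$.
\end{assumption}

We write $\kappa=L/\mu$ and assume $\kappa\ge2$. The game is \emph{strongly monotone} if $\langle\phi(\bx)-\phi(\by),\bx-\by\rangle\ge\mu\|\bx-\by\|^2$ for all $\bx,\by\in X$. This implies both Assumption \ref{as4} and $\mu$-strong convexity of all own costs.

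\section{Algorithm Design and Main Results}\label{sec:main}

\subsection{Extragradient Method with Unilateral Deviations}

A player whose own cost is nearly flat can have a small gradient and still gain much from a distant deviation. Our algorithm looks for such deviations. By \eqref{qsm}, the pseudo-gradient at a distant profitable deviation gives a direction in which the current profile can be moved towards $\bx^*$.

Let $\bq_b(\bx)$ be the average of $b$ fresh rounds of samples at the queries $(x_i,\sigma(\bx))$. It has mean $\phi(\bx)$ and variance at most $\nu^2/b$. Put $J=\lceil\log_2\kappa\rceil$. Algorithm \ref{alg1} describes one step. The step is \emph{plain} if $a=0$ and \emph{probing} if $a=1/(2\kappa)$. A plain step is an ordinary extragradient step and takes $2b$ rounds. A probing step takes at most $(J+4)b$ rounds in expectation.

\begin{algorithm}[htbp]
\caption{One step from $\bx\in X$, with batch size $b$ and weight $a\in\{0,1/(2\kappa)\}$}\label{alg1}
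{\bf Midpoint.} Set $\bg_0=\bq_b(\bx)$ and $\bw=\Pi_X(\bx-\bg_0/(4L))$.

{\bf Deviation} (only if $a>0$). Draw $j\in\{0,\dots,J\}$ with probability proportional to $2^{-j}$. Put $n=2^jb$ and $\gamma=1/(\mu b)$. All players run, in parallel and from $y_{i,0}=w_i$,
\[
y_{i,t+1}=\Pi_{X_i}\big(y_{i,t}-\gamma\,q_i(y_{i,t},\,y_{i,t}+\sigma(\bw_{-i});\xi_{i,t})\big),\qquad 0\le t<n .
\]
Let $I$ maximize $d_i^2\triangleq\frac1n\sum_{t<n}\|y_{i,t}-w_i\|^2$. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and set $\bw'=(y_{I,t},\bw_{-I})$.

{\bf Update.} Set $\bg=(1-a)\bq_b(\bw)+a\,\bq_b(\bw')$ and $\bx^+=\Pi_X(\bx-\bg/(4L))$.
\end{algorithm}

Given a budget $k$, we start with a \emph{warm-up} of $\lfloor k/8\rfloor$ plain steps from any point of $X$. Numbered backwards by $l=0,1,\dots$, these steps use the batch sizes
\begin{equation}\label{warm}
b_l=\Big\lceil\frac{k}{64\kappa}\Big(1-\frac1{8\kappa}\Big)^l\Big\rceil .
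\end{equation}
The warm-up takes at most $2(k/8+k/8)=k/2$ rounds. It is followed by $R$ steps with a fixed batch size, as specified in Theorem \ref{thm2}.

\subsection{Main Results}

We begin with the lower bound, which is proved in Section \ref{sub:thm1}.

\begin{theorem}\label{thm1}
Let $\mu,\nu,D>0$ and $\kappa=L/\mu\ge36$. There is a dimension $m\le C\kappa^5\log\kappa$, depending only on $\kappa$, with the following property. For every integer $k\ge\kappa\max\{1,\nu^2/(\mu D)^2\}$ and every algorithm with budget $k$, there is a two-player aggregative game satisfying Assumptions \ref{as1}--\ref{as4} on which the output $\hat\bx$ obeys
\[
\mathbb{P}\Big(\Gap(\hat\bx)\ge c\,\frac{\kappa\nu^2}{\mu k}\Big)\ge\frac14 .
\]
In this game both own costs are $\mu$-strongly convex, $\phi(\bx^*)=0$, and $\bx^*$ lies in the relative interior of $X$.
\end{theorem}

\begin{remark}
Adding players with $X_i=\{0\}$ extends the theorem to every $N\ge2$. The scale of the hard game and its noise depend on $k$, but its dimension does not. The noise depends on the query, which Assumption \ref{as3} and \cite{WYC} allow. We make no claim for additive noise, or for a fixed $m$ as $\kappa\to\infty$.
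\end{remark}

The upper bounds rest on the next estimate, proved in Section \ref{sub:prp1}. It bounds the Nash gap at the midpoint by the decrease of the squared distance.

\begin{proposition}\label{prp1}
Let Assumptions \ref{as1}--\ref{as4} hold. For one step of Algorithm \ref{alg1} from a given $\bx\in X$, put $\Delta=\|\bx-\bx^*\|^2-\E\|\bx^+-\bx^*\|^2$.

(a) A plain step satisfies
\begin{equation}\label{contr}
\E\|\bx^+-\bx^*\|^2\le\Big(1-\frac1{4\kappa}\Big)\|\bx-\bx^*\|^2+\frac{\nu^2}{2L^2b}.
\end{equation}
If all own costs are $\mu$-strongly convex, it also satisfies $\E\Gap(\bw)\le20\kappa L\Delta+13\nu^2/(\mu b)$.

(b) A probing step with $b\ge18\kappa$ satisfies $\E\Gap(\bw)\le128\kappa L\Delta+(2J+165)\nu^2/(\mu b)$.
\end{proposition}

Summing these estimates gives the following rates; see Section \ref{sub:thm2}.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1}--\ref{as4} hold and put
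\[
\epsilon_k\triangleq\frac{\nu^2}{\mu k}+\mu D^2\exp\Big(-\frac{k}{64\kappa}\Big).
\]
Each of the following procedures, including the warm-up that precedes it, has budget $k$.

(a) Let $k\ge400\kappa^2$. Make $R=\lceil\kappa/J\rceil$ probing steps with $b=\lfloor k/(2R(J+4))\rfloor$, and let $\hat\bx$ be one of their midpoints, chosen uniformly. Then $\E\Gap(\hat\bx)\le C\kappa\log\kappa\cdot\epsilon_k$.

(b) Let $k\ge36\kappa$ and let all own costs be $\mu$-strongly convex. Make $R=\lceil8\kappa\rceil$ plain steps with $b=\lfloor k/(4R)\rfloor$, and let $\hat\bx$ be one of their midpoints, chosen uniformly. Then $\E\Gap(\hat\bx)\le C\kappa\,\epsilon_k$.

(c) If the game in (b) is strongly monotone, the average $\bar\bw$ of those midpoints satisfies $\E\Gap(\bar\bw)\le C\log\kappa\cdot\epsilon_k$.
\end{theorem}

\begin{cor}\label{cor1}
Fix $\mu,\nu,D>0$ and $\kappa\ge36$, allow any dimension, and let $\epsilon$ be sufficiently small. The least budget that guarantees $\E\Gap(\hat\bx)\le\epsilon$ under Assumptions \ref{as1}--\ref{as4} lies between
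\[
c\,\frac{L\nu^2}{\mu^2\epsilon}\qquad\text{and}\qquad C\,\frac{L\nu^2}{\mu^2\epsilon}\log\kappa .
\]
It is $\Theta(L\nu^2/(\mu^2\epsilon))$ for games with $\mu$-strongly convex own costs, and $\mathcal{O}(\nu^2\log\kappa/(\mu\epsilon))$ for strongly monotone games.
\end{cor}

\begin{remark}
Algorithm \ref{alg1} uses exact aggregates, so it asks more of the network than \cite{WYC} does. It needs them only a bounded number of times per step, however. If any $B_0$ consecutive graphs have a strongly connected union, labelled players can obtain an aggregate, or the index $I$, by flooding in $(N-1)B_0$ communications. Keeping only the last $\mathcal{O}(\kappa\log(2+\mu^2D^2k/\nu^2))$ warm-up steps preserves Theorem \ref{thm2}. The number of communications is then logarithmic in $k$, with messages that carry up to $N$ strategies.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

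\subsection{Preliminary Results}

We construct the hard games in normalized units. Player 1 has to match $T$ hidden signs. Player 2 can profit from the first mismatch by moving in a hidden direction. If it does so, player 1 is pushed to correct that coordinate, and this reaction preserves \eqref{qsm}.

Fix integers $T,d\ge1$ and put $\delta=1/(8T)$. The hidden parameters are $\theta\in\{\pm1\}^T$ and unit vectors $v_1,\dots,v_T\in\{\pm d^{-1/2}\}^d$. The players choose
\[
x\in X_1=[-2,2]^T,\qquad y=(y_1,\dots,y_T)\in X_2=\{y\in(\R^d)^T:\|y\|\le T\}.
\]
Throughout, $s_t=\theta_tx_t$ and $u_t=\langle v_t,y_t\rangle$.

Let $r(s)$ equal $1$ for $s\le0$, $(1-4s^2)^2$ for $0\le s\le\frac12$, and $0$ for $s\ge\frac12$. This function is $C^1$ and $4$-Lipschitz. Define
\[
S_t=\sum_{j\le t}r(s_j)^2,\qquad g_t(x)=\tfrac12\,r(s_t)\,(1-S_{t-1})_+^2,\qquad g=(g_1,\dots,g_T).
\]

\begin{lemma}\label{lem1}
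The map $g$ is $C^1$ and $14$-Lipschitz on $\R^T$, with $0\le g_t\le\frac12$ and $\|g\|^2\le\frac12$. We have $g_t=0$ if $s_t\ge\frac12$, and also if $s_j\le0$ for some $j<t$. If $s_t\le0$ for some $t$, then $\|g\|^2\ge\frac1{20}$.
\end{lemma}

{\bf Proof.} Smoothness, the range of $g_t$ and the two vanishing conditions follow from the definition. Write $r_t=r(s_t)$. The sum of $r_t^2$ over the indices with $S_{t-1}<1$ is at most $2$, so $\|g\|^2\le\frac12$. If some $s_t\le0$, then $S_T\ge1$, and comparison with an integral gives
\[
4\|g\|^2=\sum_t(S_t-S_{t-1})(1-S_{t-1})_+^4\ge\int_0^1(1-S)^4\,\mathrm{d}S=\tfrac15 .
\]
Let a dot denote a directional derivative. When $S_{t-1}<1$, we have $|\dot S_{t-1}|\le2\|\dot r\|$. Hence $2|\dot g_t|\le|\dot r_t|+4r_t\|\dot r\|\mathbf{1}\{S_{t-1}<1\}$, and $\|\dot g\|\le\frac12(1+4\sqrt2)\|\dot r\|\le14\|\dot x\|$.
\hfill$\Box$

\medskip
Let $\rho(u)$ equal $0$ for $u\le0$, $u^2/(2\delta)$ for $0\le u\le\delta$, and $u-\delta/2$ for $u\ge\delta$. It is convex and $C^1$, with $0\le\rho'\le1$ and $u-\delta/2\le\rho(u)\le u_+$. Put
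\[
A(s,u)=\rho\big(u-\delta-\rho(s-\tfrac34)\big),\qquad B(s,u)=\rho(u-\delta)-A(s,u).
\]
These functions have the following properties.
\begin{itemize}
\item[(P1)] Both take values in $[0,|u|]$, vanish for $u\le\delta$, and have partial derivatives bounded by $1$ in absolute value. Moreover, $A$ is nonincreasing in $s$ and $B$ is nondecreasing in $u$.
\item[(P2)] For $s\le\frac34$, we have $B=0$ and $A=\rho(u-\delta)\ge u_+-2\delta$.
\item[(P3)] For all $s$ and $u$, we have $(1-s)A+uB\ge0$.
\end{itemize}
Only (P3) with $s>1$ and $A>0$ needs an argument. In that case $h=\rho(s-\frac34)\ge s-1$, and $u'=u-\delta-h$ lies in $(0,u)$. Convexity gives $B\ge h\rho'(u')$ and $u'\rho'(u')\ge\rho(u')=A$. Hence $uB\ge(s-1)A$.

The two costs are
\begin{align}
V_1(x,y)&=\frac{\|x\|^2}{2T}-\frac{\langle\theta,x\rangle}{T}-\sum_t\int_0^{s_t}A(s,u_t)\,\mathrm{d}s,\label{V1}\\
V_2(x,y)&=\frac{\|y\|^2}{2T}-\sum_tg_t(x)\,u_t+\sum_t\int_0^{u_t}B(s_t,u)\,\mathrm{d}u.\label{V2}
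\end{align}

\begin{lemma}\label{lem2}
In the game \eqref{V1}--\eqref{V2}, the own costs are $(1/T)$-strongly convex. The pseudo-gradient is $18$-Lipschitz on $\R^T\times\R^{Td}$, vanishes at $\bx^*=(\theta,0)$, and satisfies \eqref{qsm} with modulus $1/(2T)$. If $(x,y)\in X$ and $s_t\le0$ for some $t$, then $\Gap(x,y)\ge T/120$.
\end{lemma}

{\bf Proof.} Strong convexity follows from the monotonicity statements in (P1). With $A_t=A(s_t,u_t)$ and $B_t=B(s_t,u_t)$, the pseudo-gradient is
\[
\phi_1=\frac{x-\theta}{T}-(\theta_tA_t)_t,\qquad
\phi_2=\frac yT+\big((B_t-g_t)v_t\big)_t .
\]
It vanishes at $(\theta,0)$. By (P1) and Lemma \ref{lem1}, its Lipschitz constant is at most $1+2\sqrt2+14<18$. Furthermore,
\[
\langle\phi,(x-\theta,y)\rangle=\frac{\|x-\theta\|^2+\|y\|^2}{T}+\sum_t\big[(1-s_t)A_t+u_tB_t-g_tu_t\big].
\]
Let $P=\{t:g_t>0\}$. For $t\notin P$ the bracket is nonnegative by (P3). For $t\in P$ we have $1-s_t>\frac12\ge g_t$. By (P2), the bracket is then at least
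\[
g_t(A_t-u_t)\ge-\delta\ge-4\delta(1-s_t)^2=-\frac{(x_t-\theta_t)^2}{2T}.
\]
This proves \eqref{qsm} with modulus $1/(2T)$.

For the last claim put $G=\sum_tg_tu_t$. Let player 1 move $s_t$ to $\frac34$ for every $t\in P$. In each such coordinate, the first two terms of \eqref{V1} together decrease by at least $(\frac14-\frac1{16})/(2T)\ge\delta/2$. The integral increases by at least $A_t/4$. By (P2), player 1 gains at least
\[
\tfrac14\sum_{t\in P}(A_t+2\delta)\ge\tfrac14\sum_{t\in P}(u_t)_+\ge G/2 .
\]
The current cost of player 2 is at least $-G$. Let it deviate to $(Tg_tv_t)_t$, which lies in $X_2$. At this point every integral in \eqref{V2} vanishes: its upper limit is zero for $t\notin P$, and its integrand is zero for $t\in P$. The new cost is $-T\|g\|^2/2\le-T/40$, so player 2 gains at least $T/40-G$. Adding twice the first gain to the second gives $3\Gap(x,y)\ge T/40$.
\hfill$\Box$

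\subsection{Proof of Theorem \ref{thm1}}\label{sub:thm1}

Take
\[
T=\lfloor\kappa/36\rfloor,\qquad d=\lceil512\,T^4\ln(2T^4)\rceil,\qquad m=Td .
\]

{\it Aggregative form.} Embed $X_1$ in $\R^m$ by appending zeros, and let $V_1,V_2$ read only the first $T$ coordinates of their first argument. Let $\chi(y)=y$ for $\|y\|\le T$, and $\chi(y)=(2T-T^2/\|y\|)\,y/\|y\|$ otherwise. This map is $C^1$ and $1$-Lipschitz, and $\|\chi\|\le2T$. Define
\[
f_1(x,\sigma)=V_1(x,\chi(\sigma-x)),\qquad f_2(y,\sigma)=V_2(\sigma-y,y).
\]
These functions are $C^1$ and give the game of Lemma \ref{lem2} on $X$. The maps $F_1(x,z)=\phi_1(x,\chi(z-x))$ and $F_2(y,z)=\phi_2(z-y,y)$ are $18$-Lipschitz in $z$. Thus a round asks for $\phi_1$ at a point $(x,y')$ and for $\phi_2$ at a point $(x',y)$, where $\|y'\|\le2T$ and $\|y\|\le T$.

{\it The samples.} In each round draw independent Bernoulli variables $\omega_0,\omega_1,\omega_2$ with means
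\[
p_0=\frac1{256k},\qquad p_1=Tp_0,\qquad p_2=\min\{1,T^3p_0\}.
\]
Here $p_1\le1$ because $k\ge\kappa$. Form the sample costs from \eqref{V1}--\eqref{V2} by multiplying $\langle\theta,x\rangle$ by $\omega_0/p_0$, the sum $\sum_tg_tu_t$ by $\omega_1/p_1$, and all integrals by $\omega_2/p_2$. The sampled gradients are
\begin{equation}\label{samples}
q_1=\frac xT-\frac{\omega_0}{p_0}\frac\theta T-\frac{\omega_2}{p_2}(\theta_tA_t)_t,\qquad
q_2=\frac yT-\frac{\omega_1}{p_1}(g_tv_t)_t+\frac{\omega_2}{p_2}(B_tv_t)_t,
\end{equation}
evaluated at $(x,y')$ and $(x',y)$, respectively. They are unbiased. We have $\|(A_t)_t\|\le2T$, $\|(B_t)_t\|\le T$, $\|g\|^2\le\frac12$ and $1/p_2-1\le1/(T^3p_0)$. Hence the two variances are at most $5/(Tp_0)$ and $2/(Tp_0)$, and these bounds sum to $1792k/T$.

{\it Scaling.} Multiply all strategies by $\ell$ and all costs by $2\mu T\ell^2$, where
\[
\ell^2=\frac{\nu^2}{7168\,\mu^2Tk}.
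\]
By Lemma \ref{lem2}, the scaled game satisfies \eqref{qsm} with modulus $\mu$. Its Lipschitz constant is at most $36\mu T\le L$, and its own costs are $2\mu$-strongly convex. The variance bounds sum to $(2\mu T\ell)^2\cdot1792k/T=\nu^2$. The diameter is at most $5T\ell\le\sqrt{\kappa/k}\,\nu/\mu\le D$. So Assumptions \ref{as1}--\ref{as4} hold. Since $T\ge\kappa/72$, a normalized gap of $T/120$ becomes
\[
\frac{T}{120}\cdot\frac{\nu^2}{3584\,\mu k}\ge c\,\frac{\kappa\nu^2}{\mu k}.
\]
We now return to normalized units and draw $\theta,v_1,\dots,v_T$ independently and uniformly. By Lemma \ref{lem2}, it suffices to show that the output has $s_T\le0$ with probability at least $\frac14$. Some fixed choice of the hidden parameters then has the same property.

{\it A simulated oracle.} Interrupt the algorithm after $K=16k$ rounds, with output $0$ if it has not stopped. By Markov's inequality, this changes its output with probability at most $\frac1{16}$.

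Run the interrupted algorithm against the following oracle, which keeps a level $n$, initially $0$. In a round with $\omega_1=1$, the oracle inspects $\theta_{n+1},\theta_{n+2},\dots$ in order until it finds an index $t$ with $\theta_tx'_t\le0$. It then sets $n=t$, or $n=T$ if there is no such index. In other rounds $n$ is unchanged. The oracle then answers with \eqref{samples}, after deleting the $\omega_0$-term and setting $A_t=B_t=g_t=0$ for all $t>n$.

Let the history consist of the algorithm's random seed, the Bernoulli variables drawn so far, the current level $n$, and the pairs $(\theta_t,v_t)$ with $t\le n$. Since $g_t$ involves only $\theta_1,\dots,\theta_t$, the history determines all past answers, and hence the next query or the output. No pair with $t>n$ has been inspected. By induction, given the history, these pairs remain independent and uniform.

It follows that a round with $\omega_1=1$ raises the level by at most $2$ in conditional expectation. The final level therefore has mean at most $2Kp_1=T/8$, so it is below $T$ with probability at least $\frac78$. On that event $\theta_T$ is uniform given the history. Thus the output of the simulated run has $s_T\le0$ with probability at least $\frac7{16}$.

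{\it Comparison with the true oracle.} Couple the two runs through the same seed, hidden parameters and Bernoulli variables. After the level is updated in a round with $\omega_1=1$, Lemma \ref{lem1} gives $g_t(x')=0$ for all $t>n$. By (P1), the two runs therefore coincide unless one of the following happens in some round of the simulated run:
\begin{itemize}
\item[(i)] $\omega_0=1$;
\item[(ii)] $\omega_2=1$, and $\max\{\langle v_t,y_t\rangle,\langle v_t,y'_t\rangle\}>\delta$ for some $t$ above the level at the start of the round.
\end{itemize}
Event (i) has total probability at most $Kp_0=\frac1{16}$. In (ii), $v_t$ is uniform given the history, and $\|y_t\|,\|y'_t\|\le2T$. By Hoeffding's inequality, each inner product exceeds $\delta$ with probability at most $\exp(-d\delta^2/(8T^2))\le1/(2T^4)$. So (ii) has total probability at most $Kp_2\cdot2T/(2T^4)\le\frac1{16}$.

The original algorithm thus outputs $s_T\le0$ with probability at least $\frac7{16}-\frac3{16}=\frac14$.
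\hfill$\Box$

\subsection{Proof of Proposition \ref{prp1}}\label{sub:prp1}

Write $\nu_b^2=\nu^2/b$ and $\Gamma=\Gap(\bw)$. In a plain step put $\bw'=\bw$. The errors
\[
\bz^0=\bg_0-\phi(\bx),\qquad \bz=\bg-(1-a)\phi(\bw)-a\phi(\bw')
\]
have second moments at most $\nu_b^2$, and $\bz$ has mean zero given $\bw$ and $\bw'$.

{\it The extragradient estimate.} For $\bu\in X$, the two projections give
\begin{align*}
\tfrac1{2L}\langle\bg,\bx^+-\bu\rangle&\le\|\bx-\bu\|^2-\|\bx^+-\bu\|^2-\|\bx-\bx^+\|^2,\\
\tfrac1{2L}\langle\bg_0,\bw-\bx^+\rangle&\le\|\bx-\bx^+\|^2-\|\bw-\bx^+\|^2-\|\bx-\bw\|^2 .
\end{align*}
Add these to $\frac1{2L}\langle\bg-\bg_0,\bw-\bx^+\rangle\le\|\bw-\bx^+\|^2+\|\bg-\bg_0\|^2/(16L^2)$, and use
\[
\|\bg-\bg_0\|^2\le4\big(L^2\|\bx-\bw\|^2+a^2L^2\|\bw'-\bw\|^2+\|\bz\|^2+\|\bz^0\|^2\big).
\]
The result is
\begin{equation}\label{eg}
\frac{\langle\bg,\bw-\bu\rangle}{2L}\le\|\bx-\bu\|^2-\|\bx^+-\bu\|^2-\frac34\|\bx-\bw\|^2+\frac{a^2}4\|\bw'-\bw\|^2+\frac{\|\bz\|^2+\|\bz^0\|^2}{4L^2}.
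\end{equation}
Applying \eqref{qsm} at $\bw$ and at $\bw'$, and using $\|\bw'-\bx^*\|^2\ge\frac12\|\bw'-\bw\|^2-\|\bw-\bx^*\|^2$, we get
\[
\langle\bg-\bz,\bw-\bx^*\rangle\ge(1-2a)\mu\|\bw-\bx^*\|^2+\frac{a\mu}2\|\bw'-\bw\|^2-a\langle\phi(\bw'),\bw'-\bw\rangle .
\]
Put $E_1=\E\|\bx-\bw\|^2$, $E_2=\E\|\bw-\bx^*\|^2$ and $E_3=\E\|\bw'-\bw\|^2$. Take $\bu=\bx^*$ in \eqref{eg}, take expectations, and multiply by $4\kappa L$. This gives
\begin{equation}\label{desc}
3\kappa LE_1+2(1-2a)LE_2+La(1-\kappa a)E_3\le4\kappa L\Delta+\frac{2\nu_b^2}{\mu}+2\kappa a\,\E\langle\phi(\bw'),\bw'-\bw\rangle .
\end{equation}

Next let $\br=\phi(\bw)-\bg_0+4L(\bx-\bw)$. The definition of $\bw$, together with $\|\br\|\le5L\|\bx-\bw\|+\|\bz^0\|$, yields
\begin{equation}\label{res}
\langle\phi_i(\bw),y-w_i\rangle\ge\langle r_i,y-w_i\rangle\quad(y\in X_i),\qquad
\E\|\br\|^2\le30L^2E_1+6\nu_b^2 .
\end{equation}

{\it Part (a).} For $a=0$, the left side of \eqref{desc} is at least $2L(E_1+E_2)\ge L\|\bx-\bx^*\|^2$. This proves \eqref{contr}. If the own costs are $\mu$-strongly convex, \eqref{res} gives $\Gamma\le\|\br\|^2/(2\mu)$. Hence $\E\Gamma\le15\kappa LE_1+3\nu_b^2/\mu$, and \eqref{desc} gives the second claim.

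{\it Part (b): the inner runs.} Condition on $\bw$ and $j$. Write $U_i=U_i(\cdot\,;\bw)$, and let $\zeta_{i,t}$ be the error of the sample taken at $y_{i,t}$. We drop the index $i$ for a moment. For $u\in X_i$, the projection, the smoothness of $U$ and Young's inequality give
\begin{align*}
\langle\nabla U(y_t)+\zeta_t,y_{t+1}-u\rangle&\le\tfrac1{2\gamma}\big(\|y_t-u\|^2-\|y_{t+1}-u\|^2-\|y_{t+1}-y_t\|^2\big),\\
\langle\nabla U(y_t),y_t-y_{t+1}\rangle&\le U(y_t)-U(y_{t+1})+\tfrac L2\|y_{t+1}-y_t\|^2,\\
\langle\zeta_t,y_t-y_{t+1}\rangle&\le\gamma\|\zeta_t\|^2+\tfrac1{4\gamma}\|y_{t+1}-y_t\|^2 .
\end{align*}
We have $\gamma\le1/(2L)$ and $U(y_0)-U(y_n)\le\Gamma$. Adding the three lines and averaging over $t$, we obtain, for every $i$ and every realization,
\begin{equation}\label{inner}
\frac1n\sum_{t<n}\langle\nabla U_i(y_{i,t})+\zeta_{i,t},y_{i,t}-u\rangle\le\frac{\|w_i-u\|^2}{2\gamma n}+\frac\Gamma n+\frac\gamma n\sum_{t<n}\|\zeta_{i,t}\|^2 .
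\end{equation}

{\it A long deviation gives progress.} Let $Z_i=\frac1n\sum_{t<n}\langle\zeta_{i,t},y_{i,t}-w_i\rangle$. Its summands are martingale differences, so $\E[Z_i^2\mid\bw,j]\le\nu_i^2\,\E[d_I^2\mid\bw,j]/b$. The index $I$ depends on the samples, so $Z_I$ need not have mean zero. Since $\E d_I^2=E_3$, we nevertheless have
\[
\E|Z_I|\le\Big(\sum_i\E Z_i^2\Big)^{1/2}\le\nu_b\sqrt{E_3}\le\frac\mu8E_3+\frac{2\nu_b^2}\mu .
\]
Use \eqref{inner} with $i=I$ and $u=w_I$, and bound its last term by the sum of that term over all players. As $\gamma\nu^2=\nu_b^2/\mu$, this gives
\[
\E\langle\phi(\bw'),\bw'-\bw\rangle\le\frac{\E\Gamma}b+\frac{3\nu_b^2}\mu+\frac\mu8E_3 .
\]
Substituting into \eqref{desc} with $a=1/(2\kappa)\le\frac14$, we arrive at
\begin{equation}\label{prog}
3\kappa LE_1+LE_2+\frac\mu8E_3\le4\kappa L\Delta+\frac{5\nu_b^2}\mu+\frac{\E\Gamma}b .
\end{equation}

{\it Bounding the gap.} Given $\bw$, let $i$ be a player attaining $\Gamma$. For $j\ge-1$ put
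\[
\tau_j=\frac{2^j}\mu,\qquad M_j=\min_{u\in X_i}\Big\{U_i(u)+\frac{\|u-w_i\|^2}{2\tau_j}\Big\}.
\]
We bound the three terms of
\begin{equation}\label{split}
\Gamma=\big(U_i(w_i)-M_{-1}\big)+\big(M_{-1}-M_J\big)+\big(M_J-\min U_i\big).
\end{equation}
By convexity and \eqref{res}, the first term is at most $\|\br\|^2/(4\mu)$.

For the second term, note that $\gamma n=\tau_j$. Take $u$ in \eqref{inner} to be the minimizer defining $M_j$. By convexity,
\[
\E\Big[\frac1n\sum_{t<n}U_i(y_{i,t})\,\Big|\,\bw,j\Big]\le M_j+\frac{\Gamma}{2^jb}+\frac{\nu_b^2}\mu .
\]
The definition of $M_{j-1}$ gives $U_i(y_{i,t})\ge M_{j-1}-\|y_{i,t}-w_i\|^2/\tau_j$. Since $d_i\le d_I$, it follows that
\[
M_{j-1}-M_j\le\mu2^{-j}\,\E[d_I^2\mid\bw,j]+\frac{\Gamma}{2^jb}+\frac{\nu_b^2}\mu .
\]
Each $j\in\{0,\dots,J\}$ is drawn with probability at least $2^{-j-1}$. Summing over $j$ therefore gives
\[
M_{-1}-M_J\le2\mu\,\E[d_I^2\mid\bw]+\frac{2\Gamma}b+\frac{(J+1)\nu_b^2}\mu .
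\]

For the third term, let $y$ minimize $U_i$, so that $\langle\phi_i(y,\bw_{-i}),y-x_i^*\rangle\le0$. Condition \eqref{qsm} at $(y,\bx^*_{-i})$ reads $\langle\phi_i(y,\bx^*_{-i}),y-x_i^*\rangle\ge\mu\|y-x_i^*\|^2$. Subtracting gives $\|y-x_i^*\|\le\kappa\|\bw-\bx^*\|$, and hence $\|y-w_i\|\le2\kappa\|\bw-\bx^*\|$. Since $\tau_J\ge\kappa/\mu$, the third term is at most $2L\|\bw-\bx^*\|^2$.

Take expectations in \eqref{split}, and then apply \eqref{res} and $16$ times \eqref{prog}:
\begin{align*}
\E\Gamma&\le\frac{15}2\kappa LE_1+2LE_2+2\mu E_3+\frac{2\E\Gamma}b+\Big(J+\frac52\Big)\frac{\nu_b^2}\mu\\
&\le64\kappa L\Delta+\Big(J+\frac{165}2\Big)\frac{\nu_b^2}\mu+\frac{18\,\E\Gamma}b .
\end{align*}
The gap is bounded on $X$ and $b\ge36$, so the last term can be absorbed into the left side. This proves (b).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}\label{sub:thm2}

In each case the $R$ steps take at most $k/2$ rounds in expectation, so the budget is $k$. Let $\bx_0$ be the result of the warm-up. Iterate \eqref{contr} with the batch sizes \eqref{warm}, and use $1-\frac1{4\kappa}\le(1-\frac1{8\kappa})^2$ and $\lfloor k/8\rfloor\ge k/16$. This gives
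\begin{equation}\label{x0}
\E\|\bx_0-\bx^*\|^2\le D^2\exp\Big(-\frac k{64\kappa}\Big)+\frac{\nu^2}{2L^2}\cdot\frac{64\kappa}k\cdot8\kappa\le\frac{256\,\epsilon_k}\mu .
\end{equation}

(a) Since $1\le J\le\kappa$, we have $R(J+4)\le10\kappa$. Hence $b\ge\max\{18\kappa,k/(40\kappa)\}$. Average Proposition \ref{prp1}(b) over the $R$ steps. The terms $\Delta$ telescope, and
\[
\E\Gap(\hat\bx)\le\frac{128\kappa L}R\,\E\|\bx_0-\bx^*\|^2+\frac{(2J+165)\nu^2}{\mu b}\le C\kappa J\epsilon_k .
\]

(b) Here $b\ge k/(72\kappa)$ and $R\ge8\kappa$. The same argument with Proposition \ref{prp1}(a) gives the bound $C\kappa\epsilon_k$.

(c) Index the midpoints and the errors of the $R$ steps by $t$, and let $\bar\bz$ be the average of the $\bz_t$. Average \eqref{eg} over the steps, and use strong monotonicity, Jensen's inequality and $2L/R\le\mu/4$. With $\langle\bar\bz,\bu-\bx_0\rangle\le\frac\mu4\|\bu-\bx_0\|^2+\|\bar\bz\|^2/\mu$, we obtain
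\begin{equation}\label{avg}
\langle\phi(\bu),\bar\bw-\bu\rangle+\mu\|\bar\bw-\bu\|^2\le\frac\mu2\|\bx_0-\bu\|^2+Y\qquad\text{for all }\bu\in X,
\end{equation}
where
\[
Y=\frac{\|\bar\bz\|^2}\mu+\frac1R\sum_t\Big(\frac{\|\bz_t\|^2+\|\bz^0_t\|^2}{2L}-\langle\bz_t,\bw_t-\bx_0\rangle\Big),\qquad \E Y\le\frac{2\nu^2}{Lb}\le C\epsilon_k .
\]
At $\bu=\bx^*$ the first term of \eqref{avg} is nonnegative, so $\mu\|\bar\bw-\bx^*\|^2\le\frac\mu2\|\bx_0-\bx^*\|^2+Y$. Using \eqref{avg} again,
\[
H\triangleq\max_{\bu\in X}\langle\phi(\bu),\bar\bw-\bu\rangle\le\mu\|\bx_0-\bar\bw\|^2+Y\le3\mu\|\bx_0-\bx^*\|^2+3Y .
\]
Thus $\E H\le C\epsilon_k$ by \eqref{x0}.

Let player $i$ attain $\Gamma=\Gap(\bar\bw)$, with best response $y$. Put $h(t)=\langle\phi_i(\bar w_i+t(y-\bar w_i),\bar\bw_{-i}),\bar w_i-y\rangle$. Then $\Gamma=\int_0^1h(t)\,\mathrm{d}t$ and $h(t)\le H/t$. For $t\le1/\kappa$, Lipschitz continuity also gives $h(t)\le\kappa H+L(1/\kappa-t)\|y-\bar w_i\|^2$. Strong convexity gives $\frac\mu2\|y-\bar w_i\|^2\le\Gamma$. Integrating, we get $\Gamma\le H(1+\ln\kappa)+\Gamma/\kappa$. Hence $\Gamma\le2H(1+\ln\kappa)$, which proves (c).
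\hfill$\Box$

\section{An Example for Operator Extrapolation}\label{sec:ex}

We now show that the method of \cite{WYC} does not reach the rate of Theorem \ref{thm2}, even on a complete graph. Let $N=2$, $m=1$, $X_i=[-1,1]$ and $\beta=\sqrt{L^2-\mu^2}$. Take
\[
\psi_1=\frac\mu2x_1^2+\beta x_1(\sigma-x_1)+\xi_1x_1,\qquad
\psi_2=\frac\mu2x_2^2-\beta x_2(\sigma-x_2)+\xi_2x_2,
\]
where $\xi_1,\xi_2$ are independent and uniform on $\{\pm\nu/\sqrt2\}$. Then $\phi(\bx)=(\mu x_1+\beta x_2,\,\mu x_2-\beta x_1)$. The game is strongly monotone, $\bx^*=0$, and $\|\phi(\bx)\|=L\|\bx\|$.

With all network weights equal to $\frac12$, the aggregate estimates in \cite[Algorithm 1]{WYC} are exact. With the Euclidean regularizer, that algorithm becomes
\begin{equation}\label{oe}
\bx_{k+1}=\Pi_X\big(\bx_k-\alpha_k[(1+\lambda_k)\bg_k-\lambda_k\bg_{k-1}]\big),\qquad\bg_k=\phi(\bx_k)+\bm\xi_k .
\end{equation}
The parameters of \cite[Theorem 1]{WYC}, with $c_0=4\kappa$, are
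\[
\alpha_k=\frac1{\mu(k+c_0-1)},\qquad\lambda_k=\frac{(k+c_0-1)^2}{(k+c_0+1)(k+c_0-2)} .
\]

\begin{proposition}\label{prp2}
In this game, with these parameters and any initial point, the iterates \eqref{oe} satisfy
\[
\liminf_{k\to\infty}\,k\,\E\Gap(\bx_k)\ge\frac{\kappa^2\nu^2}{4\mu}.
\]
\end{proposition}

{\bf Proof.} In this proof the $\mathcal{O}$-constants may depend on $\mu,L,\nu$, and $k$ is large. The vectors $\bg_k$ are uniformly bounded, and both $\alpha_k$ and $\alpha_k\lambda_k$ equal $1/(\mu k)+\mathcal{O}(k^{-2})$. Put $\by_k=\bx_k+\alpha_k\lambda_k\bg_{k-1}$, which is independent of $\bm\xi_k$. Let $\tilde\by_{k+1}$ be the value that $\by_{k+1}$ would take without the projection in step $k$. Then $\tilde\by_{k+1}=\by_k-(\phi(\by_k)+\bm\xi_k)/(\mu k)+\mathcal{O}(k^{-2})$, and so
\begin{equation}\label{rec}
\|\tilde\by_{k+1}\|^2=\Big(1-\frac2k\Big)\|\by_k\|^2-\frac{2\langle\bm\xi_k,\by_k\rangle}{\mu k}+\frac{\nu^2}{\mu^2k^2}+\mathcal{O}\Big(\frac{\|\by_k\|}{k^2}+\frac1{k^3}\Big).
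\end{equation}
The projection can act only if $\|\by_k\|\ge\frac12$. When it acts, it moves coordinates of size $1+\mathcal{O}(1/k)$ towards zero by $\mathcal{O}(1/k)$. Hence $0\le\|\tilde\by_{k+1}\|^2-\|\by_{k+1}\|^2=\mathcal{O}(1/k)$.

Let $P_k=\E\|\by_k\|^2$ and $Q_k=\E\|\by_k\|^4$. From \eqref{rec} we get $P_{k+1}\le(1-2/k)P_k+\mathcal{O}(k^{-2})$, so $P_k=\mathcal{O}(1/k)$. Squaring \eqref{rec} then gives $Q_{k+1}\le(1-2/k)^2Q_k+\mathcal{O}(k^{-3})$, so $Q_k=\mathcal{O}(k^{-2})$. The projection therefore acts with probability $\mathcal{O}(k^{-2})$, and
\[
P_{k+1}=\Big(1-\frac2k\Big)P_k+\frac{\nu^2}{\mu^2k^2}+\mathcal{O}(k^{-5/2}).
\]
Multiplying by $k(k-1)$ and summing shows that $kP_k\to\nu^2/\mu^2$. Since $\bx_k=\by_k+\mathcal{O}(1/k)$, we also have $k\,\E\|\bx_k\|^2\to\nu^2/\mu^2$ and $\E\|\bx_k\|^4=\mathcal{O}(k^{-2})$.

If $\|\bx\|\le1/\kappa$, both unconstrained best responses are feasible. In that case $\Gap(\bx)=\max_i\phi_i(\bx)^2/(2\mu)\ge L^2\|\bx\|^2/(4\mu)$. It follows that $\Gap(\bx)\ge\frac{L^2}{4\mu}(\|\bx\|^2-\kappa^2\|\bx\|^4)$ on all of $X$. Taking expectations proves the claim.
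\hfill$\Box$

\section{Conclusions}\label{sec:con}

For stochastic aggregative games satisfying \eqref{qsm}, in high dimension and for large $k$ and $\kappa$, the optimal expected Nash gap is of order $\kappa\nu^2/(\mu k)$ up to a factor $\log\kappa$. The last iterate of distributed operator extrapolation can be worse by almost a factor $\kappa$, and strongly monotone games are easier by almost a factor $\kappa$. We leave three questions open: whether the logarithm is needed when the own costs are only convex, how the optimal gap depends on a small aggregate dimension $m$, and whether our rate can be reached by a tracking scheme with one consensus step per sample.

\end{document}
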